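\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\lmax}{\lambda_{\max}}
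\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Extreme Eigenvalues of General Random Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the matrix obtained by evaluating a symmetric kernel on independent samples from an arbitrary probability space. We show that its largest eigenvalue is determined, up to a vanishing error, by a variational problem for the integral operator of the kernel. The hypotheses are that the entries are small and that no fixed direction carries a noticeable part of a random row. No independence of coordinates, invariance, smoothness or positivity is assumed. As consequences, we extend the spectral norm limit of Fan and Montanari for inner-product kernels to data with dependent coordinates, prove the Bai--Yin limit for isotropic vectors of concentrated length whose marginals have more than four moments, and find the dimension at which a sparse random geometric graph attains the Ramanujan bound. The proof reveals the sample one point at a time, with the unrevealed points replaced by a continuum.
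\end{abstract}

\maketitle

\section{Introduction}
Let $x_1,\ldots,x_p$ be independent samples from a probability measure $\pi$ on a standard Borel space $\X$. Given a symmetric measurable kernel $f:\X^2\to\R$ and a measurable function $v:\X\to\R$, form the matrix $K\in\R^{p\times p}$ with entries
\begin{equation}\label{eq:K}
K_{ii'}=\begin{cases} f(x_i,x_{i'}) & i\neq i',\\ v(x_i) & i=i'.\end{cases}
\end{equation}
All of $\X$, $\pi$, $f$ and $v$ may depend on $p$. We determine $\lmax(K)$ as $p\to\infty$. Changing the signs of $f$ and $v$ then gives the smallest eigenvalue and the spectral norm.

\subsection{Two regimes for kernel matrices}
When $\pi$ and $f$ are fixed and $v=0$, the eigenvalues of $K/p$ converge to those of the integral operator with kernel $f$ \cite{KG}. In high dimensions this fails. The basic example is $\X=\R^n$ with
\begin{equation}\label{eq:inner}
f(x,y)=n^{-1/2}k(x^\top y/\sqrt n),\qquad v=0,
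\end{equation}
which arises when a sample covariance matrix is thresholded entrywise. Let $\zeta\sim\mathcal N(0,1)$, suppose $\E k(\zeta)=0$, and put $a=\E[\zeta k(\zeta)]$ and $\nu=\E[k(\zeta)^2]$. For Gaussian data and $p/n\to\gamma$, Cheng and Singer \cite{CS} found the limiting spectral measure $\mu_{a,\nu,\gamma}$. Fan and Montanari \cite{FM} identified it as the free convolution of a semicircle law and a Marcenko--Pastur law, and proved for odd, continuously differentiable $k$ of moderate growth that $\|K\|$ converges to the edge of its support.

Their argument expands $k$ in Hermite polynomials and counts labeled graphs, and it depends on the independence of the coordinates. As they point out, $K$ has neither independent entries nor the form of a sum of rank-one updates, so the usual tools for dependent data do not apply directly. We show that both regimes are governed by one formula, which needs no structure on $\X$ at all.

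\subsection{A variational problem}
Put $m=p\pi$, and let $\ip\phi\psi=\int\phi\psi\,dm$ and $\|\cdot\|$ denote the pairing and norm of $L^2(m)$. Write $f_x=f(x,\cdot)$, assumed to lie in $L^2(m)$, and define the integral operator
\[(T\psi)(x)=\ip{f_x}{\psi}.\]
With this normalization, $\|f_x\|^2$ is the expected squared length of the column that a new point $x$ would add to $K$. Bounded functions act on $L^2(m)$ by multiplication.

\begin{definition}
For measurable $\Y\subseteq\X$, let $T_\Y$ be the compression of $T$ to $L^2(\Y,m)$. A bounded measurable $\omega:\Y\to(0,\infty)$ is \emph{admissible} if $\omega-T_\Y\succeq c$ for some $c>0$. Set
\begin{equation}\label{eq:Lambda}
\Lambda(\Y)=\inf_{\omega\text{ admissible}}\ \sup_{x\in\Y}\Big\{v(x)+\omega(x)+\ip{f_x}{(\omega-T_\Y)^{-1}f_x}\Big\},
\qquad \Lambda_r=\inf_{m(\X\setminus\Y)\le r}\Lambda(\Y),
\end{equation}
where $f_x$ is restricted to $\Y$.
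\end{definition}

The parameter $r$ allows one to discard a set that contains $r$ sample points on average. It is needed because a single atypical point may produce the largest eigenvalue.

Taking $\omega$ constant and averaging over $x$ gives a scalar problem. If $\tau_1,\tau_2,\ldots$ are the eigenvalues of $T$ and $\tau_+=\max(0,\sup_j\tau_j)$, set
\begin{equation}\label{eq:scalar}
\Sigma_T(\omega)=\frac1p\sum_j\frac{\tau_j^2}{\omega-\tau_j},\qquad
\lambda_*(T)=\inf_{\omega>\tau_+}\big\{\omega+\Sigma_T(\omega)\big\}.
\end{equation}
This is the right edge of the centered free compound Poisson law with free cumulants $p^{-1}\Tr T^j$, $j\ge2$. If $\Tr T^2=o(p)$, then $\lambda_*(T)=\tau_++o(1)$, as in \cite{KG}. A group of order $p$ equal eigenvalues contributes a Marcenko--Pastur component, and a much larger group of small eigenvalues contributes a semicircle. Isolated eigenvalues of $T$ produce outliers through the constraint $\omega>\tau_+$.

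\subsection{Main results}
Throughout, $\ell=\log p$ and $\eps=\ell^{-6}$.

\begin{assumption}\label{ass}
There are constants $L\ge1$ and $\alpha\in(0,1]$ such that, as $p\to\infty$:
\begin{enumerate}
\item[(a)] $\|T\|\le L$, $|v|\le L$, and $\int\|f_x\|^2\,\I\{\|f_x\|>L\}\,dm\to0$;
\item[(b)] $\iint f^2\,\I\{|f|>\eps\}\,dm\,dm\le p^{-\alpha}$;
\item[(c)] $\pi\{x:|\ip{f_x}\psi|>\eps\}\le p^{-2-\alpha}$ for every real $\psi$ with $\|\psi\|=1$.
\end{enumerate}
\end{assumption}

Part (a) fixes the scale, and (b) says that the entries are small on this scale. In (c), the root mean square of $\ip{f_x}\psi$ is at most $L/\sqrt p$, so only deviations by a factor of nearly $\sqrt p$ are restricted. If $\|f_x\|$ is bounded, (c) follows from the near-orthogonality of two independent rows (Lemma \ref{lem:orth}).

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for all fixed $r>0$ and $\delta>0$,
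\[\limsup_{p\to\infty}\P[\lmax(K)\le\Lambda_r-\delta]\ \le\ e^{-r}\ \le\ \liminf_{p\to\infty}\P[\lmax(K)\le\Lambda_r+\delta].\]
\end{theorem}

Thus $\Lambda_r$ is asymptotically the $e^{-r}$-quantile of $\lmax(K)$. When all sample points look alike to the operator $T$, only the eigenvalues of $T$ matter:

\begin{theorem}\label{thm:scalar}
Suppose that Assumption \ref{ass} holds with $v=0$, and that for all fixed $j\ge0$ and $\delta>0$,
\begin{equation}\label{eq:homog}
m\big\{x:|\ip{f_x}{T^jf_x}-p^{-1}\Tr T^{j+2}|>\delta\big\}\to0.
\end{equation}
Then $\lmax(K)-\lambda_*(T)\to0$ in probability.
\end{theorem}

We give three applications. The first returns to \eqref{eq:inner}.

\begin{corollary}\label{cor:inner}
Let $\pi$ be a measure on $\R^n$ with mean $0$ and covariance $\Id$ which satisfies the Poincar\'e inequality $\Var F\le C\,\E\|\nabla F\|^2$ with $C$ independent of $n$. Let $f$ be given by \eqref{eq:inner} for a fixed Lipschitz function $k$.
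\begin{enumerate}
\item If $n\ge(\log p)^{15}$, then $\lmax(K)=\lambda_*(T)+o_\P(\|T\|+\sqrt{p/n})$.
\item If $p/n\to\gamma\in(0,\infty)$, $\pi$ is invariant under $x\mapsto-x$, and $k$ is odd and continuously differentiable, then in probability
\[\lmax(K)\to\inf_{\omega>\max(0,a\gamma)}\Big\{\omega+\frac{a^2\gamma}{\omega-a\gamma}+\frac{\gamma(\nu-a^2)}{\omega}\Big\},\]
which is the right edge of $\mu_{a,\nu,\gamma}$.
\end{enumerate}
\end{corollary}

The second application concerns the linear kernel, under assumptions on the length and the one-dimensional marginals only.

\begin{corollary}\label{cor:BY}
Let $X\in\R^{p\times n}$ have IID rows $x_i$ with $\E x_ix_i^\top=\Id$, and let $p/n\to\gamma\in(0,\infty)$. Suppose that $\sup_{\|\theta\|=1}\E|\theta^\top x_i|^q\le C$ for constants $q>4$ and $C$, and that $\max_i|\,\|x_i\|^2/n-1|\to0$ in probability. Then $\lmax(n^{-1}XX^\top)\to(1+\sqrt\gamma)^2$ in probability. If $\gamma<1$, then also $\lambda_{\min}(n^{-1}XX^\top)\to(1-\sqrt\gamma)^2$ in probability.
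\end{corollary}

In the third, the kernel is discontinuous and the matrix is sparse.

\begin{corollary}\label{cor:RGG}
Let $x_1,\ldots,x_p$ be uniform on the unit sphere of $\R^n$. Join $i\ne i'$ when $x_i^\top x_{i'}\ge t$, where $t$ is chosen so that this has probability $D/p$, and let $A$ be the adjacency matrix. If $\min(n,D)\ge(\log p)^{14}$ and $D=o(p)$, then
\[\|A-\E A\|=(1+o_\P(1))\Big(\theta+\frac1\theta\Big)\sqrt D,\qquad \theta=\max\Big(1,\sqrt{2D\log(p/D)/n}\Big).\]
\end{corollary}

In particular, the norm is asymptotic to the Ramanujan value $2\sqrt D$ exactly when $n\ge(2-o(1))D\log(p/D)$.

\begin{remark}
We have not optimized the exponent in $\eps=\ell^{-6}$, but it cannot be lowered to $1/2$. Let $\pi$ be uniform on $\lfloor p/\ell\rfloor$ points and let $f(x,y)=\I\{x=y\}/m(\{x\})$. Then $T=\Id$, $\|f_x\|\le\ell^{-1/2}$ and $\lambda_*(T)\to1$. However, the most frequently sampled point occurs about $e\ell$ times, so $\lmax(K)\to e$.
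\end{remark}

\subsection{Further related literature}
The limiting spectral measure of inner-product kernel matrices has been studied under several scalings in \cite{EK,CS,DV,LY,DLMY}. The norm result of \cite{FM} was extended to less smooth kernels and sparse spiked data by Feldman, Misiakiewicz and Romanov \cite{FMR}, and to polynomial scalings by Kogan, Nandy and Huang \cite{KNH}. These norm results use Gaussian data or independent coordinates. For Gaussian data, \cite{FM} gives almost sure convergence and allows $k'$ to grow exponentially, whereas Corollary \ref{cor:inner} gives convergence in probability for Lipschitz $k$. For general kernels, decoupling and noncommutative Khintchine inequalities determine the norm up to logarithmic factors \cite{Tr,KRM}.

The sharp matrix concentration theory of \cite{BBvH,BvH} compares a sum of independent matrices with a semicircular model, whose edge is given by Lehner's formula \cite{Le}. Formula \eqref{eq:Lambda} is an analogue of Lehner's for a model that is not semicircular. Dropping $T_\Y$ from it gives the edge for the quadratic vector equation of Wigner-type matrices \cite{AEK}. The self-consistent equation behind \eqref{eq:scalar} appears as an approximation in the physics of Euclidean random matrices \cite{GS}.

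For sample covariance matrices with dependent coordinates, sharp edge results have relied on concentration of general quadratic forms. Examples are the tail projection properties of Chafa\"i and Tikhomirov \cite{CT} and the Hanson--Wright type hypothesis of \cite{FMPW,CL}, which also yields local laws and Tracy--Widom limits. Assumption \ref{ass} does not imply such concentration. Under marginal moments of order $q>4$, Tikhomirov \cite{Ti} obtained the correct order with an unspecified constant; see also \cite{AZ}. Four moments are necessary even for IID coordinates \cite{BSY}. For random geometric graphs, spectral upper bounds appear in \cite{LMSY,FZ}, and the limiting spectral measure is studied in \cite{CZ}. We are not aware of an earlier determination of the transition in Corollary \ref{cor:RGG}.

Our proof adapts two known methods. One follows a resolvent along a characteristic curve, as in \cite{vSW}. The other adds one vector at a time while tracking a potential, as in \cite{BSS,SV,CT}. Our potential is the exponential one of \cite{AW}.

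\subsection{Notation}
The pairing $\ip\cdot\cdot$ is extended bilinearly to complex functions, and $\top$ denotes the transpose. For an operator $H$, $\Re H=(H+H^*)/2$ and $\Im H=(H-H^*)/2i$. Constants $C,c>0$ do not depend on $p$ and may change between lines. A probability is \emph{negligible} if it is $O(p^{-N})$ for every fixed $N$, uniformly in all parameters under discussion.

\section{Overview of proof}\label{sec:overview}
It is convenient to work in the following truncated and Poissonized setting.

\begin{definition}\label{def:model}
In the \emph{bounded model}, $m$ is a measure of total mass at most $2p$, the points $x_i$ form a Poisson process of intensity $m$, and for all $x,y$ and all real $\psi$,
\[\|T\|,\ \|f_x\|,\ |v(x)|\le L,\qquad |f(x,y)|\le L\eps,\qquad m\{|T\psi|>L\eps\|\psi\|\}\le Lp^{-1-\alpha}.\]
\end{definition}

Theorem \ref{thm:main} rests on two propositions.

\begin{proposition}\label{prop:upper}
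In the bounded model, $\P[\lmax(K)>\Lambda(\X)+\delta]\to0$ for each fixed $\delta>0$.
\end{proposition}

\begin{proposition}\label{prop:lower}
In the bounded model, fix $r,\delta>0$ and let $\lambda=\lambda(p)$ be bounded. If $\P[\lmax(K)\le\lambda]\ge e^{-r}$, then $\Lambda_{r+\delta}\le\lambda+2\delta$ for all large $p$.
\end{proposition}

We let the points arrive during the time interval $[0,1]$. At time $t$, we add to the matrix of the points already present a term representing the average effect of those still to come. The argument then has three steps.
\begin{enumerate}
\item For the right choice of this term, the entries of a resolvent kernel are nearly martingales. We control them together with the $L^2$ and $L^4$ norms of its rows. This determines the Schur complement of a new point at distance $\ell^{-5/4}$ from the real axis (Section \ref{sec:resolvent}).
\item Step (1) is far too coarse to exclude a single outlier. It does show that a new column has little weight on eigenvectors beyond the predicted edge. Consequently an arrival increases an exponential potential by no more, on average, than the shrinking continuum decreases it, up to an additive constant. This gives Proposition \ref{prop:upper} (Section \ref{sec:upper}).
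\item Conversely, if the spectrum often lies below $\lambda$, step (1) forces the solution of the self-consistent equation to be nearly real just above $\lambda$. Its real part is admissible outside a small set, which gives Proposition \ref{prop:lower} (Section \ref{sec:lower}).
\end{enumerate}
The corollaries are proved in Section \ref{sec:examples}. Here we deduce the two theorems. For admissible $\omega$,
\begin{equation}\label{eq:var}
\ip{f_x}{(\omega-T_\Y)^{-1}f_x}=\sup_{\psi\in L^2(\Y)}\big\{2\ip{f_x}\psi-\ip\psi{(\omega-T)\psi}\big\}.
\end{equation}
This quantity decreases when $\omega$ increases or $\Y$ shrinks. In particular, $\Lambda(\Y)$ is increasing in $\Y$.

\begin{lemma}\label{lem:stable}
Suppose $\|T\|,\|f_x\|,|v|\le L$. Then $\Lambda(\X)$ changes by $o(1)$ if $m$ is multiplied by $c=1+o(1)$, or if $f$ is replaced by $f'$ with $\|T-T'\|+\sup_x\|f_x-f'_x\|=o(1)$.
\end{lemma}
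\begin{proof}
The choice $\omega=2L$ gives $\Lambda(\X)\le4L$, so we may assume $\omega\le6L$ in \eqref{eq:Lambda}. Replacing $(m,\omega)$ by $(cm,c\omega)$ leaves the third term of \eqref{eq:Lambda} unchanged, which proves the first claim. For the second, replace $\omega$ by $\omega+\delta$. This costs at most $\delta$ and bounds the inverse by $1/\delta$, so the perturbation has effect $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tilde f=f\I\{|f|\le\eps\}$, and let $S_0$ be the set where $\|f_x\|>L$ or $\|f_x-\tilde f_x\|>\eps$. By (a) and (b), $m(S_0)\to0$ and $\|T-\tilde T\|\le p^{-\alpha/2}$. With probability $1-o(1)$, the sample avoids $S_0$ and the kernels $f,\tilde f$ give the same matrix. On any subset of $\X\setminus S_0$, the kernel $\tilde f$ and either measure $m_\pm=(1\pm p^{-1/3})m$ satisfy Definition \ref{def:model} with a larger $L$. By Lemma \ref{lem:stable}, these replacements change $\Lambda$ by $o(1)$. We may couple the sample with Poisson processes of intensities $m_-$ and $m_+$ so that, with probability $1-o(1)$, it contains the first and is contained in the second. Recall that $\lmax$ increases when points are added.

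Choose $\Y$ with $m(\X\setminus\Y)\le r$ and $\Lambda(\Y)\le\Lambda_r+\delta/2$. The sample lies in $\Y\setminus S_0$ with probability at least $e^{-r}-o(1)$. Proposition \ref{prop:upper}, applied to $m_+$ on $\Y\setminus S_0$, gives the right-hand inequality.

If the left-hand inequality fails, there is $r'<r$ such that, along a subsequence, the process of intensity $m_-$ on $\X\setminus S_0$ has $\lmax\le\Lambda_r-\delta$ with probability at least $e^{-r'}$. Apply Proposition \ref{prop:lower} with a tolerance smaller than both $r-r'$ and $\delta/8$. It gives a set $\Y$ with $m(\X\setminus\Y)\le r$ and $\Lambda(\Y)\le\Lambda_r-\delta/2$, contrary to the definition of $\Lambda_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
It suffices to show $\Lambda_r=\lambda_*(T)+o(1)$ for each fixed $r>0$. If $m(S)=O(1)$, then Assumption \ref{ass} gives
\begin{equation}\label{eq:remove}
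\|\I_ST\|^2\le\int_{S_0}\|f_x\|^2dm+\eps^2m(S)+L^2p^{-1-\alpha}=o(1),\qquad \sup_{x\notin S_0}\|\I_Sf_x\|=o(1).
\end{equation}
Fix $\delta>0$. The functions $t\mapsto1/\max(\omega-t,\delta)$ on $[-L,L]$ are uniformly bounded and equicontinuous. By \eqref{eq:homog} and polynomial approximation, there is $S_1\supseteq S_0$ with $m(S_1)\to0$ such that
\[|\ip{f_x}{(\omega-T)^{-1}f_x}-\Sigma_T(\omega)|\le\delta\qquad\text{for all }x\notin S_1\text{ and all constants }\omega\ge\tau_++\delta.\]
By \eqref{eq:remove}, this persists up to $o(1)$ after compression to any $\Y$ with $m(\X\setminus\Y)=O(1)$. Since $\Sigma_T$ is decreasing, restricting to $\omega\ge\tau_++\delta$ raises the infimum in \eqref{eq:scalar} by at most $\delta$. Taking $\Y=\X\setminus S_1$ and $\omega$ constant thus gives $\Lambda_r\le\lambda_*(T)+2\delta+o(1)$.

Conversely, take a pair $(\Y,\omega)$ whose value is within $\delta$ of $\Lambda_r$, and remove $S_1$ from $\Y$. Let $\bar\omega=\sup_\Y\omega$. Then $\bar\omega\succeq T_\Y$, so $\bar\omega\ge\tau_+-o(1)$. Evaluating at a point where $\omega(x)\ge\bar\omega-\delta$ and using \eqref{eq:var},
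\[\Lambda_r+\delta\ge\bar\omega-\delta+\Sigma_T(\bar\omega+2\delta)-\delta-o(1)\ge\lambda_*(T)-4\delta-o(1).\qedhere\]
\end{proof}

\section{Proof of the resolvent approximation}\label{sec:resolvent}
Sections \ref{sec:resolvent}--\ref{sec:lower} concern the bounded model. Give the points independent uniform arrival times in $[0,1]$, and let $N(dt,dw)$ be the resulting Poisson measure. Let $K_t$ be the matrix \eqref{eq:K} of the points that have arrived by time $t$, and let $\Phi_t\psi=(\ip{f_{x_i}}\psi)_i$, indexed by the same points.

For a bounded complex function $u$ such that $1-Tu$ is invertible, define
\[H_u=u(1-Tu)^{-1},\qquad T_u(x,y)=f(x,y)+\ip{f_x}{H_uf_y}.\]
Then $H_u^\top=H_u$, $H_{1/\omega}=(\omega-T)^{-1}$ and $T_u(\cdot,y)=(1-Tu)^{-1}f_y$. Also $(1-Tu)^*(\Im H_u)(1-Tu)=\Im u$, so $\Im u\le0$ implies $\Im H_u\preceq0$. Along a differentiable path $u_t$ we have $\dot H=(1-uT)^{-1}\dot u(1-Tu)^{-1}$, and hence
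\begin{equation}\label{eq:deriv}
\frac d{dt}T_{u_t}(x,y)=\int T_{u_t}(x,w)\,\dot u_t(w)\,T_{u_t}(w,y)\,m(dw).
\end{equation}
Set
\[M_t^u=K_t+\Phi_tH_u\Phi_t^\top,\qquad k_t^u(x)=(T_u(x_i,x))_i.\]
An arrival at $x$ borders $M_t^u$ with the column $k_t^u(x)$ and the diagonal entry $v(x)+\ip{f_x}{H_uf_x}$. The corresponding Schur complement is
\[F_t^u(z,x)=z-v(x)-\ip{f_x}{H_uf_x}-k_t^u(x)^\top(z-M_t^u)^{-1}k_t^u(x).\]

Let $\B\subseteq\X^2$ be a symmetric set whose sections satisfy $m(\B_x)\le p^{-1-\alpha/2}$ for every $x$. We call such a set \emph{exceptional}. A point $x$ is \emph{clear} at time $t$ if no point of $\B_x$ has arrived by then. Let $\Omega_t$ be the event that at most $3p$ points have arrived by time $t$, that no two of them form a pair in $\B$, and that $\|\Phi_t\|^2\le2L^2\ell$. These events decrease with $t$.

\begin{lemma}\label{lem:Omega}
$\P[\Omega_1]\to1$.
\end{lemma}
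\begin{proof}
The number of points is Poisson with mean at most $2p$, and the expected number of pairs in $\B$ is at most $2p^{-\alpha/2}$. Put $Y_t=L^{-2}\Phi_t^\top\Phi_t$ and $Z_t=\Tr(e^{Y_t}-1)$. By the Golden--Thompson inequality $\Tr e^{A+B}\le\Tr e^Ae^B$, an arrival at $w$ increases $Z$ by at most $2L^{-2}\ip{f_w}{e^Yf_w}$. The integral of this over $w$ is $2L^{-2}\Tr(T^2e^Y)\le2Z+4p$. Hence $\E Z_1\le Cp$, and $\P[\|Y_1\|>2\ell]\le C/p$.
\end{proof}

\begin{proposition}\label{prop:law}
Fix $C_0\ge1$. Let $s\in[0,1]$, $|z|\le C_0$ and $\Im z\ge\ell^{-5/4}$. Let $u,g:\X\to\C$ be bounded by $C_0$, and put $u_t=u-tg$. Suppose that:
\begin{enumerate}
\item[(i)] $1/g(x)=z-v(x)-\ip{f_x}{H_uf_x}$ for all $x$;
\item[(ii)] $\Im u_t\le0$ and $\|(1-Tu_t)^{-1}\|\le C_0$ for $0\le t\le s$;
\item[(iii)] some $h:\X\to[1/C_0,C_0]$ satisfies $\int|T_u(x,\cdot)g|^2h\,dm\le(1-1/C_0)h(x)$ for all $x$;
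\item[(iv)] $|T_u|\le C_0\eps$ outside the exceptional set $\B$.
\end{enumerate}
Then for each $x$, the following event has negligible probability: $\Omega_s$ holds, $x$ is clear at time $s$, and $|F_s^{u_s}(z,x)-1/g(x)|>\ell^{-3}$.
\end{proposition}

For the proof, write $k_t=k_t^{u_t}$ and $G_t=(z-M_t^{u_t})^{-1}$, and define for $t\le s$
\[R_t(x,y)=T_{u_t}(x,y)+k_t(x)^\top G_tk_t(y),\qquad \Delta_t(x)=R_t(x,x)-R_0(x,x).\]
By (i), $F_t^{u_t}(z,x)=1/g(x)-\Delta_t(x)$. Let $\hat g_t=g/(1-g\Delta_t)$ be the reciprocal of this Schur complement. By block inversion, an arrival at $w$ changes $R(x,y)$ by $\hat g(w)R(x,w)R(w,y)$. Between arrivals, \eqref{eq:deriv} applies to $T_{u_t}$ and to every entry of $k_t$ and $M_t^{u_t}$, including the diagonal entries. The product rule then gives $\dot R=-RgR$. Together,
\begin{equation}\label{eq:flow}
dR_t(x,y)=\int_w R_{t-}(x,w)R_{t-}(w,y)\,\big[\hat g_{t-}(w)\,N(dt,dw)-g(w)\,m(dw)\,dt\big].
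\end{equation}
By (ii), $\|G_t\|\le\ell^{5/4}$. Moreover $k_t(x)=(f(x_i,x))_i+\Phi_tH_{u_t}f_x$, which is the kernel of the operator $\Phi_t(1+H_{u_t}T)$. So on $\Omega_t$, regarding $R_t$ also as an operator on $L^2(m)$,
\begin{equation}\label{eq:apriori}
\|R_t\|\le C\ell^{9/4},\qquad |R_t(x,y)|\le C\ell^{5/4}\Big(\ell+\sum_if(x_i,x)^2+\sum_if(x_i,y)^2\Big)\le p^2.
\end{equation}

We track two norms of the rows,
\[\rho_t(x)=\frac1{h(x)}\int|R_t(x,\cdot)g|^2h\,dm,\qquad Q_t(x)=\int|R_t(x,\cdot)|^4dm.\]
Let $\bar\rho_t$ solve $\dot{\bar\rho}=\bar\rho^2$ with $\bar\rho_0=1-1/(2C_0)$, so that $\bar\rho_t\le2C_0$ on $[0,1]$. Let $\beta_t=e^{At}\ell^{-4}$, for a constant $A$ chosen below. Call $x$ \emph{regular} at time $t$ if
\[\rho_t(x)\le\bar\rho_t,\qquad Q_t(x)\le\ell^{-6}\beta_t,\qquad|\Delta_t(x)|\le\beta_t.\]
Since $|g|\ge c$ by (i), a regular point has $\|R_t(x,\cdot)\|\le C$. Let $W_t(x)$ be the set of regular $w$ with $|R_t(x,w)|\le\beta_t$. Say that $x$ is \emph{controlled up to $t$} if the following hold for each $t'\in(0,t]$, with all processes evaluated just before $t'$: the event $\Omega$ holds, $x$ is regular,
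\begin{equation}\label{eq:offW}
\int_{W(x)^c}\big(|R(x,\cdot)|^2+|R(x,\cdot)|^6\big)\,dm\le p^{-\alpha/4},
\end{equation}
and any point arriving at time $t'$ lies in $W(x)$.

\begin{lemma}\label{lem:improve}
If $A$ is large enough, then for fixed $x$ and $y$, the following hold for all $t\le s$ outside an event of negligible probability.
\begin{enumerate}
\item If $x$ is controlled up to $t$, then $\rho_t(x)\le\bar\rho_t-1/(4C_0)$, $Q_t(x)\le\ell^{-6}\beta_t/2$ and $|\Delta_t(x)|\le\beta_t/2$.
\item If $x,y$ are controlled up to $t$ and $(x,y)\notin\B$, then $|R_t(x,y)|\le\beta_t/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $C$ does not depend on $A$, while the constants in $O(\cdot)$ may. Freedman's inequality in continuous time \cite{vdG} says that a real martingale started at $0$, with jumps bounded by $b$ and predictable variation at most $\sigma^2$, ever exceeds $y$ with probability at most $\exp(-y^2/(2\sigma^2+2by))$. Thus, outside an event of negligible probability, such a martingale is bounded by
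\begin{equation}\label{eq:Freedman}
C(\ell^{3/5}\sigma+\ell^{6/5}b).
\end{equation}
We apply this to the real and imaginary parts of compensated Poisson integrals. Each integrand is multiplied by the predictable indicator that the conditions in the definition of control hold, including $w\in W(x)$. This does not alter the process while $x$ is controlled. When two points are involved, we impose the conditions for both.

\emph{The entries.} On $W=W(x)\cap W(y)$ we have $|\hat g-g|\le C\beta_t$. By \eqref{eq:flow}, the jumps of $R(x,y)$ are $O(\ell^{-8})$, and the rate of predictable variation is at most $C\sqrt{Q(x)Q(y)}=O(\ell^{-10})$. By \eqref{eq:Freedman}, the martingale part is $o(\ell^{-4})$. The drift is $\int R(x,\cdot)R(\cdot,y)(\hat g\I_W-g)\,dm$, which has modulus at most $C\beta_t$ by Cauchy--Schwarz and \eqref{eq:offW}. Hence
\[|R_t(x,y)-R_0(x,y)|\le C\beta_t/A+o(\ell^{-4}).\]
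With $y=x$ this gives the claim for $\Delta$, and with (iv) it gives part (2).

\emph{The row norms: linear terms.} Let $r=R(x,\cdot)$ and $W=W(x)$. An arrival at $w$ adds $d=\hat g(w)r(w)R(w,\cdot)$ to $r$. Each of $\rho(x)$ and $Q(x)$ then changes by $\Re\ip\chi d$ plus a remainder. For $\rho$ we have $\chi=2\bar r|g|^2h/h(x)$, so $\|\chi\|\le C$. For $Q$ we have $\chi=4|r|^2\bar r$, so by \eqref{eq:offW},
\[\|\chi\|^2\le16(\beta_t^2Q(x)+p^{-\alpha/4})=O(\ell^{-18}).\]
The linear term equals $\Re[\hat g(w)r(w)(R\chi)(w)]$. As a function of $w\in W$, it is bounded by $C\beta_t\|\chi\|$, and by \eqref{eq:apriori} its $L^2$ norm is at most $C\beta_t\ell^{9/4}\|\chi\|$. Its compensator and the motion between arrivals combine to give the drift $\Re\ip{R\chi}{(\hat g\I_W-g)r}$, which is also at most $C\beta_t\ell^{9/4}\|\chi\|$ in modulus. By \eqref{eq:Freedman}, all of these contribute $O(\ell^{-23/20})$ times the bound on $\|\chi\|$. This is $o(1)$ for $\rho$ and $o(\ell^{-10})$ for $Q$.

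\emph{The row norms: remainders.} For $\rho$, the remainder is exactly $|\hat g(w)r(w)|^2h(w)\rho(w)/h(x)$. Its integral over $W$ is at most $\bar\rho_t^2+o(1)$. Its martingale part has $b=O(\ell^{-8})$ and $\sigma=O(\ell^{-5})$. Therefore
\[\rho_t(x)\le\rho_0(x)+\bar\rho_t-\bar\rho_0+o(1)\le\bar\rho_t-1/(2C_0)+o(1),\]
where we used (iii). For $Q$, the remainder is bounded by
\[C\int\big(|r|^2|d|^2+|d|^4\big)dm\le C|r(w)|^2\sqrt{Q(x)Q(w)}+C|r(w)|^4Q(w)\le C|r(w)|^2\ell^{-6}\beta_t.\]
Its integral over $W$ is at most $C\ell^{-6}\beta_t$, and its martingale part has $b=O(\ell^{-18})$ and $\sigma=O(\ell^{-15})$. By (iv), $Q_0(x)=O(\ell^{-12})$. So $Q_t(x)\le C\ell^{-6}\beta_t/A+o(\ell^{-10})$, and we may take $A=4C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:law}]
It remains to combine the estimates of Lemma \ref{lem:improve} over a space that may be uncountable. Say that a pair $(x,y)$ has \emph{failed} by time $t$ if part (2) of that lemma has been violated by then. Say that $x$ is \emph{spoiled} by time $t$ if one of the following has happened:
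\begin{itemize}
\item part (1) of the lemma has been violated for $x$, or $\sum_if(x_i,x)^2>\ell$;
\item the set of $y$ for which $(x,y)$ has failed has $m$-measure greater than $p^{-20}$;
\item a point $w$ has arrived for which $(x,w)$ had failed earlier.
\end{itemize}
For fixed $x$, each event has negligible probability. For the first, use the lemma and \eqref{eq:Freedman}. For the other two, use Markov's inequality and the fact that the expected number of arrivals in a predictable set is its expected measure. For the same reasons, outside an event of negligible probability, the spoiled points have total measure at most $p^{-20}$ and no point is spoiled before its own arrival. Assume this and $\Omega_s$.

We claim that for each $t\le s$, every point that is clear and unspoiled at time $t$ is controlled up to $t$. This is vacuous at $t=0$. Suppose it holds at time $t$. Then part (1) of the lemma gives its improved bounds for all such points, and part (2) does so for every pair of them that is outside $\B$ and has not failed. By \eqref{eq:flow} and \eqref{eq:apriori}, the time derivatives of $R$, $\rho$ and $Q$ between arrivals are at most $p^C$, uniformly in the points. So the unimproved bounds persist for a further time $p^{-C-1}$, or until just before the next arrival if that comes first.

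During this interval, let $x$ be clear and unspoiled. Then $W(x)^c$ is contained in the union of $\B_x$ and, as of time $t$, the points that are not clear, the spoiled points, and the failed partners of $x$. This union has measure at most $Cp^{-\alpha/2}$. By \eqref{eq:apriori}, $|R(x,w)|\le C\ell^{9/4}$ for unspoiled $w$, and $|R(x,w)|\le p^2$ on the spoiled set. Thus \eqref{eq:offW} holds. If the interval ends with an arrival $w$, then $w$ was clear because of $\Omega_s$, and it was unspoiled. If $x$ is still clear and unspoiled afterwards, then $(x,w)$ is outside $\B$ and had not failed, so $w\in W(x)$. The claim therefore extends over the whole interval, and finitely many steps reach time $s$.

A fixed $x$ is spoiled with negligible probability. If it is clear and unspoiled at time $s$, the claim and part (1) of the lemma give $|\Delta_s(x)|\le\beta_s\le\ell^{-3}$.
\end{proof}

\section{Bounding the largest eigenvalue from above}\label{sec:upper}
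Fix $\delta\in(0,1)$ and put $z_0=\Lambda(\X)+2\delta$. Constants in this section depend only on $L$ and $\delta$. We first construct a stable real solution of the self-consistent equation.

\begin{lemma}\label{lem:real}
There are $\omega,h:\X\to[\delta,C]$ with $\omega-T\succeq\delta$ such that, for all $x$,
\[\omega(x)=z_0-v(x)-\ip{f_x}{(\omega-T)^{-1}f_x},\qquad (\mathcal Sh)(x):=\int\big((\omega-T)^{-1}f_x\big)^2h\,dm\le h(x)-\delta.\]
\end{lemma}
\begin{proof}
Write $\Sigma_\omega(x)=\ip{f_x}{(\omega-T)^{-1}f_x}$. Choose an admissible $\omega_0$ with $v+\omega_0+\Sigma_{\omega_0}\le z_0-\delta$, and let $\omega_{j+1}=z_0-v-\Sigma_{\omega_j}$. Then $\omega_1\ge\omega_0+\delta$, and by \eqref{eq:var} the sequence increases. It is bounded by $z_0+L$. Its pointwise limit $\omega$ solves the equation, since the inverses converge strongly. Put $h=\omega-\omega_0$. Inserting $\psi=(\omega-T)^{-1}f_x$ in \eqref{eq:var} for $\omega_0$ gives $\mathcal Sh\le\Sigma_{\omega_0}-\Sigma_\omega\le h-\delta$.
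\end{proof}

The process whose largest eigenvalue we bound is
\[M_s=M_s^{(1-s)/\omega},\qquad 0\le s\le1.\]
We write $k_s$ and $F_s$ for the associated column and Schur complement. The matrix $M_s$ is real and symmetric, and $M_1=K$. By \eqref{eq:deriv}, between arrivals
\begin{equation}\label{eq:Mdot}
\dot M_s=-\int\frac{k_s(w)k_s(w)^\top}{\omega(w)}\,m(dw).
\end{equation}

\begin{lemma}\label{lem:continue}
There is a constant $\kappa\in(0,\delta)$ such that, for $s\in[0,1]$ and $|z-z_0|\le3\kappa$, the equation
\begin{equation}\label{eq:omegasz}
\omega_{s,z}(x)=z-v(x)-\ip{f_x}{H_uf_x},\qquad u=\frac{1-s}\omega+\frac s{\omega_{s,z}},
\end{equation}
has a solution with the following properties. It is holomorphic in $z$, real for real $z$, and $C$-Lipschitz in $(s,z)$ in the supremum norm. Moreover $\omega_{s,z_0}=\omega$ and $\Re\partial_z\omega_{s,z}\ge1/2$. If $\Im z>0$, then $u$ and $g=1/\omega_{s,z}$ satisfy (i)--(iii) of Proposition \ref{prop:law}.
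\end{lemma}
\begin{proof}
For $u=(1-t)/\omega$ with $t\in[0,1]$ we have $\|H_u\|\le1/\delta$, so $(1-Tu)^{-1}=1+TH_u$ is bounded. It stays bounded in a fixed supremum-norm neighborhood of these functions. So the right side of \eqref{eq:omegasz}, as a function of the unknown, is holomorphic and uniformly bounded near $\omega$, and Lipschitz in $(s,z)$. It fixes $\omega$ when $z=z_0$. By \eqref{eq:deriv}, its derivative at $\omega$ is the positivity-preserving operator $s\mathcal S$, which has norm at most $1-c$ with respect to the norm $\|\cdot/h\|_\infty$. The contraction mapping theorem on a small ball gives the solution and its regularity. At $z_0$ we have $\partial_z\omega_{s,z}=(1-s\mathcal S)^{-1}1\ge1$, and Cauchy's estimates give $\Re\partial_z\omega_{s,z}\ge1/2$ for small $\kappa$.

If $\Im z>0$, it follows that $\Im g\le0$. So $u_t=(1-s)/\omega+(s-t)g$ has nonpositive imaginary part for $t\le s$. It lies within $C\kappa$ of $(1-t)/\omega$, which gives (ii). Condition (iii) holds at $z_0$ by Lemma \ref{lem:real}, and it holds nearby because $T_u(x,\cdot)g$ changes by at most $C\kappa$ in $L^2(m)$.
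\end{proof}

Set
\[I=[z_0,z_0+2\kappa],\qquad z_1=z_0+\kappa,\qquad\eta=\ell^{-5/4},\qquad q=\ell^{9/8},\qquad\Psi(M)=\Tr e^{q(M-z_1)}.\]
What matters is that $q\eta\to0$ and $pe^{-q\kappa}\to0$. The next lemma is deterministic.

\begin{lemma}\label{lem:step}
Let $M$ be real symmetric with $\lmax(M)\le z_0+2\kappa$. Let $M'$ be obtained by bordering $M$ with a real column $k$ and diagonal entry $d$, and put $F(z)=z-d-k^\top(z-M)^{-1}k$. Suppose that, for some number $y\in[\delta,C]$,
\[\Im F(\lambda+i\eta)\le C\eta\quad\text{for all }\lambda\in I,\qquad\Re F(z_1+i\eta)\ge y+\kappa/3.\]
Then, for large $p$,
\[\Psi(M')-\Psi(M)\le1+\frac qy\,k^\top e^{q(M-z_1)}k.\]
\end{lemma}
\begin{proof}
Let $\varrho$ be the spectral measure of $k$ with respect to $M$, and let $b=\I_I(M)k$. The first hypothesis gives
\begin{equation}\label{eq:Poisson}
\int\frac{\varrho(dt)}{(\lambda-t)^2+\eta^2}\le C\qquad(\lambda\in I).
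\end{equation}
Integrating over $\lambda\in I$ shows that $\|b\|^2=\varrho(I)\le C\eta$. Since $\varrho$ has no mass above $I$,
\[F(\lambda)=F_0(\lambda)-b^\top(\lambda-M)^{-1}b,\qquad F_0(\lambda)=\lambda-d-\int_{t<z_0}\frac{\varrho(dt)}{\lambda-t}.\]
By \eqref{eq:Poisson} and Cauchy--Schwarz,
\[F_0(z_1)-\Re F(z_1+i\eta)=\int_I\frac{(z_1-t)\,\varrho(dt)}{(z_1-t)^2+\eta^2}-\int_{t<z_0}\frac{\eta^2\,\varrho(dt)}{(z_1-t)((z_1-t)^2+\eta^2)}=O(\sqrt\eta).\]
As $F_0$ is increasing on $(z_0,\infty)$, we get $F_0(\lambda)\ge y':=y+\kappa/4$ for all $\lambda\ge z_1$.

Let $n_M(\lambda)$ be the number of eigenvalues of $M$ above $\lambda$, and let $M''=M+bb^\top/y'$. Inertia is additive over Schur complements, so for almost every $\lambda$,
\[n_{M'}(\lambda)-n_M(\lambda)=\I\{F(\lambda)<0\},\qquad n_{M''}(\lambda)-n_M(\lambda)=\I\{y'-b^\top(\lambda-M)^{-1}b<0\}.\]
For $\lambda\ge z_1$, the first indicator is at most the second. Integrate against $qe^{q(\lambda-z_1)}d\lambda$, which has mass one below $z_1$, and apply the Golden--Thompson inequality:
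\[\Psi(M')-\Psi(M)\le1+\Psi(M'')-\Psi(M)\le1+\frac q{y'}\,e^{q\|b\|^2/y'}\,b^\top e^{q(M-z_1)}b.\]
Since $q\|b\|^2\to0$, we have $e^{q\|b\|^2/y'}/y'\le1/y$ for large $p$. Finally, $b^\top e^{q(M-z_1)}b\le k^\top e^{q(M-z_1)}k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Consider the functions $u$ of \eqref{eq:omegasz} for $s\in[0,1]$ and $z\in I+i\eta$. Let $\B$ be the set of pairs where $|T_u|>C\eps$ for some $(s,z)$ in an $\eps$-net of size $O(\eps^{-2})$. We have $T_u(x,\cdot)=f_x+TH_uf_x$. Applying Definition \ref{def:model} to the real and imaginary parts of $H_uf_x$ gives $m(\B_x)\le C\eps^{-2}p^{-1-\alpha}$, so $\B$ is exceptional. By Lipschitz continuity, condition (iv) of Proposition \ref{prop:law} holds for all $(s,z)$ with this one set.

Call $w$ \emph{good} at time $s$ if
\[|F_{s-}(\lambda+i\eta,w)-\omega_{s,\lambda}(w)|\le C\eta\qquad\text{for all }\lambda\in I.\]
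On $\Omega_{s-}$, the left side is $p^2$-Lipschitz in $\lambda$. Apply Proposition \ref{prop:law} on a grid of spacing $p^{-3}$. For fixed $(s,w)$, the probability that $\Omega_{s-}$ holds and $w$ is clear but not good is then negligible. On $\Omega_1$, every point is clear just before it arrives. Integrating over $(s,w)$ and using Lemma \ref{lem:Omega}, we find that all arrivals are good with probability $1-o(1)$.

Stop the process $\Psi(M_s)$ as soon as $\lmax(M_s)>z_0+2\kappa$. If an arrival that is not good occurs no later than this, set the process to zero from then on. Since $\omega_{s,\lambda}$ is real and $\omega_{s,z_1}\ge\omega+\kappa/2$, Lemma \ref{lem:step} applies to a good arrival $w$ with $y=\omega(w)$. It bounds the jump by
\[1+\frac q{\omega(w)}\,k_{s-}(w)^\top e^{q(M_{s-}-z_1)}k_{s-}(w).\]
By \eqref{eq:Mdot}, the integral of the second term over all $w$ is exactly the rate at which $\Psi(M_s)$ decreases between arrivals. The modified process starts at zero, so its final expectation is at most $m(\X)\le2p$. If all arrivals are good and $\lmax(K)>z_0+2\kappa$, its final value is at least $e^{q\kappa}$. Therefore
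\[\P[\lmax(K)>\Lambda(\X)+4\delta]\le2pe^{-q\kappa}+o(1)\to0.\qedhere\]
\end{proof}

\section{Bounding the largest eigenvalue from below}\label{sec:lower}
We apply Proposition \ref{prop:law} again, now at a fixed distance from the real axis.

\begin{lemma}\label{lem:global}
Let $z$ be bounded, with $\Im z=\eta>0$ fixed. There is a bounded function $\omega$ with $\Im\omega\ge\eta$ such that
\begin{equation}\label{eq:Dyson}
\omega(x)=z-v(x)-\ip{f_x}{Hf_x},\qquad H=(\omega-T)^{-1}.
\end{equation}
Uniformly over real functions $\phi$ with $\|\phi\|\le L$ and $|\phi|\le L\eps$, the vector $\vec\phi=(\phi(x_i))_i$ satisfies
\[\vec\phi^{\,\top}(z-K)^{-1}\vec\phi=\ip\phi{H\phi}+o_\P(1).\]
\end{lemma}
\begin{proof}
As in \cite{HRS}, we use the Earle--Hamilton theorem: a holomorphic self-map of a bounded domain in a Banach space has a fixed point if its image lies at positive distance from the complement. Take the domain $\{\inf\Im\omega>\eta/2,\ \|\omega\|_\infty<C\}$. On it, $\|H\|\le2/\eta$ and $\Im\ip{f_x}{Hf_x}=-\int|Hf_x|^2\Im\omega\,dm$. So the theorem applies to the right side of \eqref{eq:Dyson} for large $C$.

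Adjoin to $\X$ a point $x_*$ of measure zero, with $f_{x_*}=\phi$ and $v(x_*)=f(x_*,x_*)=0$, and define $\omega(x_*)$ by \eqref{eq:Dyson}. Apply Proposition \ref{prop:law} at $x_*$ with $s=1$ and $u=g=1/\omega$. Conditions (i) and (ii) hold since $\Im\omega\ge\eta$. Condition (iii) holds with $h=\Im\omega$, since $\int|Hf_x|^2h\,dm=h(x)-\eta$. For (iv), take $\B=\{|T_u|>C\eps\}$, which is exceptional as in Section \ref{sec:upper}. The point $x_*$ is clear with probability $1-o(1)$, and $u_1=0$. Together with Lemma \ref{lem:Omega}, this gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\mathcal E=\{\lmax(K)\le\lambda\}$. Apply Lemma \ref{lem:global} at $z=\lambda+\delta+i\eta$, for a small constant $\eta$. Below, $C$ does not depend on $\eta$, and $p$ is large depending on $\eta$.

By Chebyshev's inequality, $\|\vec\phi\|^2\le2L^2$ with probability $1-o(1)$. On $\mathcal E$, the resolvent $G=(z-K)^{-1}$ satisfies $\Re G\succeq0$, $\|G\|\le1/\delta$ and $\|\Im G\|\le\eta/\delta^2$. Since $\P[\mathcal E]\ge e^{-r}$, the deterministic approximation must obey
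\[\Re\ip\phi{H\phi}\ge-o(1),\qquad|\ip\phi{H\phi}|\le C,\qquad|\Im\ip\phi{H\phi}|\le C\eta.\]
Take first $\phi=f_x$. Then take $\phi=(T\psi)\I\{|T\psi|\le L\eps\}$ for a real unit vector $\psi$; this differs from $T\psi$ by $o(1)$ in $L^2(m)$. We obtain
\begin{equation}\label{eq:facts}
\Im\omega\le C\eta,\qquad\|THT\|\le C,\qquad\Re(THT)\succeq-o(1).
\end{equation}

Let $S=\{\Re\omega<\delta/2\}$. We claim that $m(S)\le r+\delta$. If not, mark the points in $S$ independently so that the marked points have total intensity $r+\delta$. Mecke's formula for the Poisson process and Lemma \ref{lem:global} with $\phi=f_x$ show that the expected number of marked points with $|1/G_{ii}-\omega(x_i)|>\delta/4$ is $o(1)$. On $\mathcal E$ we have $\Re(z-K)\succeq\delta$, so each Schur complement satisfies $\Re(1/G_{ii})\ge\delta$. Up to an event of probability $o(1)$, $\mathcal E$ therefore implies that there is no marked point. This gives $\P[\mathcal E]\le e^{-r-\delta}+o(1)$, a contradiction.

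As in \eqref{eq:remove}, $\|\I_ST\|$ and $\sup_x\|\I_Sf_x\|$ are $o(1)$. So we may replace $\X$ by $\Y=\X\setminus S$ and $T$ by $T_\Y$, at the cost of errors $o(1)$ in \eqref{eq:Dyson} and \eqref{eq:facts}. On $\Y$ we have $|\omega|\ge\delta/2$, and the identity
\[H=\omega^{-1}+\omega^{-1}(T+THT)\,\omega^{-1}\]
gives $\|H\|\le C$. Let $\omega_1=\Re\omega$. For small $\eta$, \eqref{eq:facts} shows that $H_1=(\omega_1-T)^{-1}$ exists, that $\|H_1-H\|\le C\eta$, and that $TH_1T\succeq-C\eta$. In terms of $B=\omega_1^{-1/2}T\omega_1^{-1/2}$, this says that $1-B$ is invertible and $B^2(1-B)^{-1}\succeq-C\eta$. But $b^2/(1-b)\le-4$ for every $b>1$. So for small $\eta$ the spectrum of $B$ lies below $1$, and $\omega_1$ is admissible on $\Y$. By \eqref{eq:Dyson},
\[\Lambda(\Y)\le\sup_{x\in\Y}\big\{v(x)+\omega_1(x)+\ip{f_x}{H_1f_x}\big\}\le\lambda+\delta+C\eta\le\lambda+2\delta.\qedhere\]
\end{proof}

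\section{Analyzing the examples}\label{sec:examples}
In each case we verify the hypotheses of Theorem \ref{thm:scalar}. To evaluate $\lambda_*(T)$, recall that it suffices to approximate $\Sigma_T$ on $\omega\ge\tau_++\delta$ for each fixed $\delta>0$.

\subsection{Inner-product kernels}
\begin{proof}[Proof of Corollary \ref{cor:inner}]
The Poincar\'e inequality implies $\pi\{|F-\E F|>t\}\le Ce^{-ct}$ for every $1$-Lipschitz $F$. In particular, for independent $x,y\sim\pi$, the variable $\xi=x^\top y/\sqrt n$ has bounded moments of each order.

(1) Divide $f$ by $\|T\|+\sqrt{p/n}$. Then $\|T\|\le1$ and $|f|\le C(1+|\xi|)/\sqrt p$, so (b) follows from the sixth moment of $\xi$. Isotropy gives $\|f_x-f_{x'}\|\le Cn^{-1/2}\|x-x'\|$. Hence $\ip{f_x}\psi$ and $\|Hf_x\|$ are $Cn^{-1/2}$-Lipschitz functions of $x$ whenever $\|\psi\|,\|H\|\le1$. Their means are $O(p^{-1/2})$ and $O(1)$, respectively. Since $\eps\sqrt n\ge\ell^{3/2}$, concentration of the first function gives (c). Concentration of the second gives (a). It also gives \eqref{eq:homog}, upon writing $T^j$ as a difference of two positive operators.

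(2) Here $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to $\pi$, and $\E_y$ is the expectation over $y$. By the Poincar\'e inequality, $\Var(y^\top By)\le C\|B\|_F^2$. By duality and isotropy,
\begin{equation}\label{eq:Bessel}
\|\E[\chi(y)y]\|\le\|\chi\|_2,\qquad\|\E[\chi(y)(yy^\top-\Id)]\|_F\le C\|\chi\|_2.
\end{equation}
Write $\mathcal K_h\psi(x)=\E_y[h(\xi)\psi(y)]$. For Lipschitz $h$ and $\|\psi\|_2\le1$, this function is $O(n^{-1/2})$-Lipschitz.

We first show that $\xi$ is asymptotically standard normal, using a Stein kernel as in \cite{CFP}. For vector fields $\varphi$, we have $|\E[x^\top\varphi(x)]|^2\le Cn\,\E\|\nabla\varphi\|_F^2$. The Riesz representation theorem gives a matrix field $\Gamma$ with $\E[x^\top\varphi]=\E\Tr(\Gamma^\top\nabla\varphi)$ and $\E\|\Gamma\|_F^2\le Cn$. In particular $\E\Tr\Gamma=n$. For $h$ with two bounded derivatives,
\[\E[\xi h(\xi)]=\E\Big[\frac{y^\top\Gamma(x)y}n\,h'(\xi)\Big]=\E\Big[\frac{\Tr\Gamma(x)}n\,\mathcal K_{h'}1(x)\Big]+o(1)=\E h'(\xi)+o(1).\]
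Stein's characterization now gives $\xi\Rightarrow\zeta$, and so $p^{-1}\Tr T^2\to\gamma\nu$.

Next let $\tilde k(t)=k(t)-at$, so that $\E\tilde k'(\zeta)=0$. We claim that $\sqrt n\|\mathcal K_{\tilde k}\|\to0$. Otherwise, along a subsequence, $\sqrt n\,\mathcal K_{\tilde k}\psi=\tau\psi$ with $\|\psi\|_2=1$ and $|\tau|\ge c$. Then $\psi$ is odd and $C$-Lipschitz, so $\|\psi\|_4\le C$. Given $\delta>0$, write $\tilde k'=h_1+h_2$, where $h_1$ is even, smooth and compactly supported, $\E h_1(\zeta)=0$, and $\E h_2(\zeta)^4\le\delta^2$. Then
\[\tau\nabla\psi=V_1+V_2,\qquad V_j(x)=\E_y[h_j(\xi)\psi(y)y].\]
By \eqref{eq:Bessel}, $\E\|V_2\|^2\le C\delta+o(1)$ and $\|\E V_1\|\le\|\psi\|_4\|\mathcal K_{h_1}1\|_4=o(1)$. Also by \eqref{eq:Bessel}, $\|\nabla V_1\|_F\le Cn^{-1/2}+|\mathcal K_{h_1'}\psi|$. The function $\mathcal K_{h_1'}\psi$ is odd and $O(n^{-1/2})$-Lipschitz, so it tends to zero in $L^2(\pi)$. Applying the Poincar\'e inequality to $V_1$ and then to $\psi$ gives $1=\Var\psi\le C\delta+o(1)$, which is false for small $\delta$.

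Thus $T$ differs by $o(1)$ in norm from $a\gamma$ times the projection onto linear functions. It has $n$ eigenvalues equal to $a\gamma+o(1)$, and the others are $o(1)$. Together with the limit of $p^{-1}\Tr T^2$, this gives $\Sigma_T(\omega)\to a^2\gamma/(\omega-a\gamma)+\gamma(\nu-a^2)/\omega$. Part (1) completes the proof.
\end{proof}

\subsection{Sample covariance matrices}
\begin{proof}[Proof of Corollary \ref{cor:BY}]
The hypothesis on the lengths means that $p\,\P[|\,\|x\|^2/n-1|>\delta]\to0$ for each $\delta>0$. We may therefore replace $x$ by $x\I\{\|x\|^2\le2n\}$. By H\"older's inequality, its second moment matrix $\Sigma$ is then $\Id+o(1)$ in operator norm. Let $f(x,y)=x^\top y/n$ and $v=0$. The operator $T$ has $n$ nonzero eigenvalues, all equal to $\gamma+o(1)$, and
\[\ip{f_x}{T^jf_x}=(p/n)^{j+1}\,x^\top\Sigma^{j+1}x/n.\]
This gives (a) and \eqref{eq:homog}. Both $f(x,y)$ and $\ip{f_x}\psi$, for $\|\psi\|=1$, have the form $\theta^\top x$ with $\|\theta\|\le Cn^{-1/2}$. Their $q$th moments are thus $O(p^{-q/2})$, which gives (b) and (c) because $q>4$. Finally, $\|n^{-1}XX^\top-K-\Id\|\to0$ in probability, and
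\[\lambda_*(T)\to\inf_{\omega>\gamma}\Big\{\omega+\frac\gamma{\omega-\gamma}\Big\}=\gamma+2\sqrt\gamma,\qquad\lambda_*(-T)\to\inf_{\omega>0}\Big\{\omega+\frac\gamma{\omega+\gamma}\Big\}.\]
The last infimum equals $2\sqrt\gamma-\gamma$ when $\gamma<1$.
\end{proof}

\subsection{Random geometric graphs}
\begin{lemma}\label{lem:orth}
Suppose that $\|f_x\|\le L$ for all $x$, and that $\P[\ip{f_x}{f_y}>\eps^2/8]\le p^{-5}$ for independent $x,y\sim\pi$. Then $\pi\{|\ip{f_x}\psi|>\eps/2\}\le6L\eps^{-1}p^{-5/2}$ for every real unit vector $\psi$.
\end{lemma}
\begin{proof}
Let $U=\{\ip{f_x}\psi>\eps/2\}$, and suppose $\pi(U)>0$. Then
\[\frac{\eps^2}4\le\big\|\E[f_x\mid x\in U]\big\|^2=\E[\ip{f_x}{f_y}\mid x,y\in U]\le\frac{\eps^2}8+\frac{L^2p^{-5}}{\pi(U)^2}.\]
The same bound applies to $-\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:RGG}]
Let $\xi=x^\top y$. The matrix $A-\E A$ has kernel $\I\{\xi\ge t\}-D/p$. By the Funk--Hecke formula \cite{AH}, its operator vanishes on constants and has eigenvalue $\sigma_j=D\,\E[P_j(\xi)\mid\xi\ge t]$ on spherical harmonics of degree $j\ge1$. Here $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. Laplace's formula \cite{AH} reads $P_j(s)=\E(s+i\sqrt{1-s^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\R^{n-1}$. It implies
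\begin{equation}\label{eq:Gegenbauer}
|P_j(s)|\le s^2+1/(n-1)\qquad(j\ge2).
\end{equation}
The density of $\xi$ is proportional to $(1-s^2)^{(n-3)/2}$. Since $1\ll\log(p/D)\ll\sqrt n$, the usual tail asymptotics give $t\sim\sqrt{2\log(p/D)/n}$ and $\E[\xi^j\mid\xi\ge t]\sim t^j$ for $j=1,2$. Hence
\begin{equation}\label{eq:RGGspec}
\sigma_1\sim Dt,\qquad\sup_{j\ge2}|\sigma_j|=o(\sigma_1),\qquad n\sigma_1^2/p=o(D),\qquad p^{-1}\Tr T^2\sim D.
\end{equation}

Let $f$ be the kernel divided by $\sqrt D+\sigma_1$. Then $\|f_x\|\le1$ and $|f|\le\eps$, so (a) and (b) hold. Condition \eqref{eq:homog} holds by rotation invariance. For (c), write $f=f'+f''$, where $f'$ is the component of degree one. Then $\ip{f'_x}\psi=b^\top x$ with $\|b\|\le1$, and $\P[|b^\top x|>s]\le2e^{-ns^2/2}$. The pairing $\ip{f''_x}{f''_y}$ is a combination of the $P_j(\xi)$, $j\ge2$, with nonnegative weights of sum at most one. Since $n\eps^2\ge\ell^2$, \eqref{eq:Gegenbauer} shows that Lemma \ref{lem:orth} applies to $f''$. This proves (c).

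Apply Theorem \ref{thm:scalar} to $\pm f$, undo the scaling, and use \eqref{eq:RGGspec}. Up to errors $o_\P(\sqrt D+\sigma_1)$,
\[\lmax(A-\E A)=\inf_{\omega>\sigma_1}\Big\{\omega+\frac D\omega\Big\}=\Big(\theta+\frac1\theta\Big)\sqrt D,\qquad\lambda_{\min}(A-\E A)=-2\sqrt D.\qedhere\]
\end{proof}

\end{document}
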